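# Sharing Exploration in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, the cost of an unknown shared representation vanishes as the number of tasks grows. In Reinforcement Learning (RL), an unknown representation also makes exploration harder. Existing bounds for Markov Decision Processes (MDPs) charge this cost to every task, through the number of actions, an ambient dimension or an eluder dimension. We show that whether it can be shared depends on the task-specific heads.

Consider low-rank MDPs of horizon $H$ with linear heads on $k$ shared features from an arbitrary finite class $\Phi$. Polynomially many tasks reduce the number of episodes per task to $\tilde O(H^3k^5/\epsilon^2)$, with no dependence on the actions or on $\Phi$. For $H=1$ we obtain the optimal known-feature rate $\tilde O(k^2/\epsilon^2)$. We also learn a single representation that gives regret $\tilde O(Hk\sqrt n)$ over $n$ episodes of a new task, which is optimal in $k$ and $n$ even for known features. These results need no diversity, coverage, reachability or simulator assumption. In contrast, if one known scalar nonlinearity follows each head, exponentially many tasks may save only a constant factor over learning each task alone.

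## 1 Introduction

The theory of multi-task learning rests on a division of costs. When $T$ tasks share a representation, each task pays for its own head, and the price of the representation is divided by $T$ (Baxter, 2000; Maurer et al., 2016). With enough tasks, the learner does as well as if it had been given the representation. D'Eramo et al. (2020) brought this argument to RL by combining it with the error propagation of approximate value iteration. Their analysis takes the sampling distribution as given, and measures its quality by a concentrability coefficient that does not improve with $T$.

An agent that collects its own data also needs the representation in order to decide what to try. With $k$ known features, about $k$ well-chosen actions at a state are informative about all the others. With unknown features, any action may be the one that matters. Later analyses of online multi-task MDPs divide the cost of estimation by $T$, but leave this cost of exploration with each task. As $T\to\infty$, their per-task bounds still grow with the ambient dimension (Hu et al., 2021), the eluder dimension of the whole class (Lu et al., 2022; 2025), or the number of actions (Cheng et al., 2022).

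We ask whether many tasks can replace knowledge of the representation when no single task has enough episodes to explore without it. Our contribution has three parts.

1. For linear heads the answer is yes. Polynomially many tasks make the number of episodes per task independent of the action set and the representation class (Theorem 1 and Corollary 2).
2. From such tasks one can extract a single representation with which a standard algorithm attains its known-feature regret on new tasks (Theorem 3).
3. For nonlinear heads the answer is no, even at horizon one and with exponentially many tasks (Theorem 4). The supervised bounds have no such distinction.

All proofs are in Appendix A.

## 2 Preliminaries

The state space is a countable disjoint union $\mathcal S_1\cup\dots\cup\mathcal S_{H+1}$ of levels, and the action set $\mathcal A$ is finite. A *task* consists of an initial distribution on $\mathcal S_1$ and, for each $(s,a)\in\mathcal S_h\times\mathcal A$ with $h\le H$, a joint distribution of a reward $r\ge0$ and a next state $s'\in\mathcal S_{h+1}$. Rewards sum to at most one along any path. The agent can only run episodes from the initial distribution.

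We write $V^*_h,Q^*_h$ for the optimal value functions, $v^\pi$ for the expected return of a policy $\pi$, and $v^*=\sup_\pi v^\pi$. All value functions vanish at level $H+1$. For a function $g$ on $\mathcal S_h$, $\mathbb E_\pi g$ is the mean of $g(s_h)$ under $\pi$ in the task at hand. For $V:\mathcal S_{h+1}\to[0,1]$ and a *mode* $\sigma\in\{0,1\}$, define
$$(\mathcal T^\sigma V)(s,a)=\mathbb E[\sigma r+V(s')\mid s,a]\in[0,2].$$
The regret over $n$ episodes is $nv^*$ minus the total reward collected.

We write $[x]_b=\min\{b,\max\{0,x\}\}$ and $\|x\|_G^2=x^\top Gx$. The notation $\tilde O$ hides powers of logarithms of $k,H,n,1/\epsilon$ and of nothing else.

## 3 Theoretical analysis

### 3.1 Multi-task representation learning with exploration

Tasks are drawn from an unknown distribution $\mathcal D$. The agent knows a finite class $\Phi$ of maps $\phi:\mathcal S\times\mathcal A\to\mathbb R^k$ with $\|\phi(s,a)\|\le1$. An example is the set of networks of a given architecture with finite-precision weights, for which $\log|\Phi|$ is at most the number of bits in the weights.

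Call $\phi$ *valid* if the following holds for almost every task. For every level $h$, mode $\sigma$ and $V:\mathcal S_{h+1}\to[0,1]$, there is $\theta$ with $\|\theta\|\le2\sqrt k$ such that $\mathcal T^\sigma V=\phi^\top\theta$ on $\mathcal S_h\times\mathcal A$.

**Assumption 1 (linear heads).** Some $\phi^\star\in\Phi$ is valid.

This holds when the tasks are linear MDPs with common features, in the normalization of Jin et al. (2020). Their rewards, transitions and initial distributions are otherwise arbitrary. Different tasks may even visit disjoint sets of states.

The *action dimension* $d$ is the maximum over $s$ of the dimension of the span of the vectors $(\phi(s,a))_{\phi\in\Phi}$, $a\in\mathcal A$. It is at most $|\mathcal A|$. If the representations are linear maps of known features, it is also at most the dimension of those features.

A task learned alone can require $\Omega(d)$ episodes even for $k=H=1$: take $d$ actions, of which a single unknown one is rewarded. We are interested in budgets far below $d$.

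### 3.2 Multi-task sample complexity bound

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. There is a training procedure that draws $\tilde O(n^3d^4\log(2|\Phi|))$ tasks from $\mathcal D$ and runs at most $n$ episodes in each, where*
$$n=\tilde O\!\left(\frac{H^3k^5}{\epsilon^2}\right)\ \text{ in general},\qquad n=\tilde O\!\left(\frac{k^2}{\epsilon^2}\right)\ \text{ if }H=1.$$
*It returns a learning algorithm which, after at most $n$ episodes of a new task from $\mathcal D$, outputs a policy $\hat\pi$ with $\mathbb E[v^*-v^{\hat\pi}]\le\epsilon$.*

The result also holds for a fixed list of tasks under the task-averaged loss.

**Corollary 2.** *Consider any $T$ tasks for which a common $\phi^\star\in\Phi$ is valid, with $T\ge\mathrm{poly}(k,H,1/\epsilon)\,d^6\log(2|\Phi|)$. Using at most $n$ episodes in every task, with $n$ as in Theorem 1, one can find policies such that*
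$$\mathbb E\,\frac1T\sum_{t=1}^T\big(v_t^*-v_t^{\hat\pi_t}\big)\le\epsilon .$$

**Remarks.** The quantities $d$ and $|\Phi|$ affect only the number of tasks. They do not enter $n$, even logarithmically. With known features, $\Omega(k^2/\epsilon^2)$ episodes are necessary (Wagenmaker et al., 2022). Hence, up to logarithms, the dependence on $\epsilon$ is optimal for every $H$, and the whole bound on $n$ is optimal for contextual bandits.

### 3.3 Transfer regret bound

The algorithm returned in Theorem 1 uses many members of $\Phi$. In practice one would rather freeze one network and train only a new head. Such a network can be found, and it gives the optimal dependence on $k$ for every horizon.

**Theorem 3.** *Let Assumption 1 hold and fix $n$. There is a training procedure that draws $\mathrm{poly}(k,H,n)\,d^4\log(2|\Phi|)$ tasks from $\mathcal D$, runs $\tilde O(H^7k^5n^4)$ episodes in each, and returns a single $\hat\phi\in\Phi$. On a new task from $\mathcal D$, the algorithm ELEANOR, in the form given in Appendix A.3 and with features $\hat\phi$, has expected regret*
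$$\tilde O\big(Hk\sqrt n\big)$$
*over $n$ episodes.*

**Remarks.** This is the regret of ELEANOR with the true features (Zanette et al., 2020). Regret $\Omega(k\sqrt n)$ is unavoidable already in linear bandits (Dani et al., 2008). Training tasks receive more episodes than new tasks, but their budget is again independent of $d$ and $\Phi$. For large $d$, it is too small to solve a training task alone.

### 3.4 Lower bound for nonlinear heads

Now suppose that the mean reward of task $t$ is $\rho(w_t^\top\phi^\star(s,a))$, where $\rho$ is a known scalar function.

**Theorem 4.** *Let $k$ be sufficiently large, and let $A$ be a power of two with $8\le A\le2^{k/4}$. There is a problem of this form with $H=1$, $A$ actions, $k+1$ features, $|\Phi|\le2^{5k}$ and $2^k$ possible heads, in which the following hold.*

1. *If $\phi^\star$ is known, $k+\lceil\log_2(1/\epsilon)\rceil$ episodes give expected loss at most $\epsilon$.*
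2. *If $\phi^\star$ is unknown, $O(Ak/\epsilon^2)$ episodes of a single task give expected loss at most $\epsilon$.*
3. *Draw $\phi^\star$ from a suitable prior, and draw the heads of $T\le2^{k/2}$ tasks independently and uniformly. Every algorithm using at most $Ak/4$ episodes per task has $\mathbb E[v_t^*-v_t^{\hat\pi_t}]\ge1/8$ for every $t$.*

**Remarks.** At constant accuracy, knowing the representation saves a factor of order $A$, whereas sharing it among $|\Phi|^{1/10}$ tasks saves only a constant.

The instance also fits the architecture of D'Eramo et al. (2020), which places a task-specific input block before the shared block. A linear input block and an identity output block suffice. Thus no analogue of Theorem 1 holds for that architecture in general.

### 3.5 Discussion

The distinction comes from how an informative action is told apart from a noisy one. With a linear head, prediction errors that could be learned are correlated across *pairs* of observations from one task. Random actions hit a given pair with probability $d^{-2}$, so polynomially many tasks reveal the correlation. With a nonlinear head, the first dependence may involve many observations at once, and random actions almost never hit all of them.

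Assumption 1 cannot be weakened to linearity of $Q^*$. Let all tasks be the same binary tree with one unknown rewarded leaf. Then $Q^*$ is the indicator of a path, so $k=1$, $d=2$ and $\log_2|\Phi|=H$. Yet $\Omega(2^H)$ episodes are needed in total.

Our upper bounds are statistical. Training enumerates $\Phi$, and the polynomials bounding the number of tasks have high degree. For $H\ge2$, the factor $H^3k^5$ in Theorem 1 exceeds the known-feature optimum. Theorem 3 removes the gap in $k$ on new tasks only.

## 4 Sharing exploration

The agent cannot afford to explore separately for each representation, so it simulates all of them on one data set. Each representation names the actions it would have tried at the recorded states. The outcomes of these actions are imputed by regression from real transitions.

Real episodes go to the representation whose requests are predicted worst, even by the best imputer. Since $\phi^\star$ is one of the imputers, such an episode is informative about the $k$ true features, and this cannot happen often. The prediction errors are measured on average over fresh tasks.

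### 4.1 Probes

At each state, choose a basis of maximal volume among the vectors that define $d$ (Awerbuch and Kleinberg, 2008). Cramer's rule gives actions $\bar a_1(s),\dots,\bar a_d(s)$ and coefficients $\kappa_l(s,a)\in[-1,1]$, padded with zeros if necessary, such that $\phi(s,a)=\sum_l\kappa_l(s,a)\phi(s,\bar a_l(s))$ for all $\phi\in\Phi$.

A *probe* at $s$ draws $l$ uniformly, plays $\bar a_l(s)$, and observes $(r,s')$. By Assumption 1,
$$\widehat{\mathcal T}^\sigma V(s,a)=d\,\kappa_l(s,a)\,(\sigma r+V(s'))$$
is unbiased for $\mathcal T^\sigma V(s,a)$, for every $a,\sigma,V$. Its absolute value is at most $2d$.

### 4.2 Programs

Put $(D,p)=(k^3,k)$ if $H\ge2$, and $(D,p)=(k,1)$ if $H=1$. Fix an even number of rounds $J\ge\max\{1000,H^2kDp\}$, and set
$$\lambda=J^{-12},\qquad \gamma=\sqrt{JD/(kp)} .$$
Then $\gamma\ge1$ and $k\gamma\le J$.

A *candidate* is a pair $c=(\phi,\sigma)\in\Phi\times\{0,1\}$. For each round $j$, a *program* specifies:

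- a main candidate $c_j=(\phi_j,\sigma_j)$, with $\sigma_j=j\bmod2$;
- a side candidate $c_{j,h}$ for each level $h$;
- an imputer $\psi_{j,h}(c)\in\Phi$ for each level $h$ and candidate $c$.

When the program is executed on a task, it records states $s_{i,h}$ and side transitions. From rounds $i<j$ it computes the following, breaking ties by a fixed rule.

**Requests.** For $\phi\in\Phi$, let
$$\Lambda^\phi_{j,h}=\lambda I+\sum_{i<j}\phi(y^\phi_{i,h})\phi(y^\phi_{i,h})^\top,\qquad u^\phi_{j,h}(s)=\max_a\|\phi(s,a)\|^2_{(\Lambda^\phi_{j,h})^{-1}} .$$
Here $\alpha^\phi_{j,h}(s)$ denotes the maximizing action, and $y^\phi_{i,h}=(s_{i,h},\alpha^\phi_{i,h}(s_{i,h}))$. The requested actions need not have been played. Note that $u^\phi_{j,h}$ is nonincreasing in $j$.

**Imputation.** Let $F^\psi_{j,h}[\sigma,V]=[\psi^\top v]_2$, where $v$ is the ridge estimate, with regularizer $1$, for regressing $\sigma r+V(s')$ on $\psi(s,a)$ over the side transitions at level $h$.

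**Planning.** For $c=(\phi,\sigma)$ and $h=H,\dots,1$, put $F=F^{\psi_{j,h}(c)}_{j,h}[\sigma,V^c_{j,h+1}]$ and
$$\hat\theta^c_{j,h}=(\Lambda^\phi_{j,h})^{-1}\sum_{i<j}\phi(y^\phi_{i,h})F(y^\phi_{i,h}),\qquad V^c_{j,h}(s)=\Big[\max_a\phi(s,a)^\top\hat\theta^c_{j,h}+2\gamma u^\phi_{j,h}(s)\Big]_1 .$$
Let $\pi^c_j$ be greedy for $\phi^\top\hat\theta^c_{j,h}$ at each level, and let $\pi_j=\pi_j^{c_j}$.

Round $j$ then runs two episodes for each level $h$, ignoring what happens after that level.

- The *main episode* follows $\pi_j$ to level $h$, records the state $s_{j,h}$, and probes it. The program never reads the outcome of this probe.
- The *side episode*, omitted for $j=1$, draws $i<j$ uniformly and follows $\pi_i$ to level $h$. It then plays $\alpha^\chi_{i,h}$, where $\chi$ is the representation of $c_{j,h}$, and records the transition.

### 4.3 Training

The program is built one round at a time. Each choice uses a fresh batch of tasks, on which rounds $1,\dots,j-1$ are executed first.

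**Imputers and side candidates.** These are chosen for $h=H,\dots,1$ in turn. Given $c=(\phi,\sigma)$ and $\psi$, abbreviate $V=V^c_{j,h+1}$, $F=F^\psi_{j,h}[\sigma,V]$ and $y_i=y^\phi_{i,h}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{j-1}$ onto the span of $(F(y_i))_{i<j}$ and the $k$ coordinate vectors of $(\phi(y_i))_{i<j}$. Using the probe at $s_{i,h}$, set $\hat e_i=\widehat{\mathcal T}^\sigma V(y_i)-F(y_i)$ and
$$U_{j,h}(c,\psi)=\sum_{i\ne i'}\Pi_{ii'}\hat e_i\hat e_{i'} .$$
Let $\psi_{j,h}(c)$ minimize the batch average of $U_{j,h}(c,\cdot)$. Let $c_{j,h}$ maximize this minimum over $c$.

**Main candidate.** Define
$$\xi^c_{j,h}(s)=\big[\max_a\phi(s,a)^\top\hat\theta^c_{j,h}\big]_2-\mathcal T^\sigma V^c_{j,h+1}(s,\pi^c_j(s)),$$
$$R_{j,h}(c)=\sum_{i<j}\big(\mathbb E_{\pi_i}\xi^c_{j,h}\big)^2,\qquad R_j(c)=\sum_hR_{j,h}(c).$$
For each $i<j$ and $h$, follow $\pi_i$ to level $h$ twice more and probe. This gives two independent unbiased estimates of $\mathbb E_{\pi_i}\xi^c_{j,h}$, for all $c$ at once. Summing their products gives an unbiased estimate $\hat R_j(c)$.

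With $s_1$ a fresh initial state, let $c_j$ maximize the batch average of
$$W_j(c)=k\gamma V^c_{j,1}(s_1)-\hat R_j(c)$$
among the candidates of mode $\sigma_j$.

**Cost.** A training task uses at most $4HJ$ episodes. The off-diagonal part of $\Pi$ has operator norm at most one, so all the statistics are bounded in absolute value by $B=17d^2HJ$. We say that training *succeeds* if every batch average is within $1$ of its expectation. By Hoeffding's inequality, this has probability at least $1-1/J$ when the $(H+1)J$ batches contain
$$T_0=O\big(d^4H^3J^3\log(J|\Phi|)\big)$$
tasks in total.

## 5 Related works

For online multi-task RL with linear representations of $d$-dimensional features, Hu et al. (2021) obtain per-task regret tending to $\tilde O(H\sqrt{dkn})$. Lu et al. (2022; 2025) treat general classes, with an eluder dimension in place of $d$. These works assume low inherent Bellman error, which is weaker than our assumption.

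In low-rank MDPs, Cheng et al. (2022) learn a model of every task. Their per-task bound retains the term $(H^3k^4|\mathcal A|+H^5k|\mathcal A|^2+H^5k^3|\mathcal A|)/\epsilon^2$ for all $T$. The near-optimal single-task bound of Huang and Cheng (2026) is linear in $|\mathcal A|$. Known-representation rates have been attained for linear bandits with linear representations and ellipsoidal action sets (Yang et al., 2022; Duong et al., 2024; 2026).

The closest result to Theorem 3 is that of Agarwal et al. (2023). They obtain target regret of order $k^{3/2}\sqrt n$ under span and reachability assumptions, with a number of simulator queries per source task that grows as $|\mathcal A|^4\log|\Phi|$. They also show that online access can fail for a worst-case target. Our target is drawn from $\mathcal D$, so the two results are consistent. In supervised learning, Aliakbarpour et al. (2024) study how few samples per task suffice to learn a representation.

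Several of our ingredients have precedents.

- Second-order statistics that measure the quality of a linear fit appear in Kong and Valiant (2018) and Foster et al. (2019).
- The requests follow the greedy design of Zanette et al. (2021).
- The quantity $R_j$ uses the average Bellman errors of Jiang et al. (2017). Trading a value against a loss follows Zhang (2022).
- Lemma 5 is an $\ell_1$ eluder argument (Russo and Van Roy, 2013; Liu et al., 2022).
- The accumulation of regression targets in Theorem 3 follows Modi et al. (2024).
- Hiding information in high-order dependence is familiar from lower bounds for latent MDPs (Kwon et al., 2021).

## 6 Conclusion

With linear heads, the whole cost of an unknown representation, including exploration, can be moved from the episodes per task to the number of tasks. With nonlinear heads, this can require exponentially many tasks. It remains open whether the optimal known-feature rate is attainable for $H\ge2$ when all tasks have the same budget, and whether training can be made oracle-efficient.

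## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal, Song, Sun, Wang, Wang, Zhang (2023). Provable benefits of representational transfer in reinforcement learning. arXiv:2205.14571.
- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman (2024). Metalearning with very few samples per task. arXiv:2312.13978.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- Baxter (2000). A model of inductive bias learning. JAIR.
- Cheng, Feng, Yang, Zhang, Liang (2022). Provable benefit of multitask representation learning in reinforcement learning. arXiv:2206.05900.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. COLT.
- D'Eramo, Tateo, Bonarini, Restelli, Peters (2020). Sharing knowledge in multi-task deep reinforcement learning. ICLR; arXiv:2401.09561.
- Duong, Wang, Zhang (2024). Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS.
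- Duong, Wang, Zhang (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
- Foster, Krishnamurthy, Luo (2019). Model selection for contextual bandits. NeurIPS.
- Hu, Chen, Jin, Li, Wang (2021). Near-optimal representation learning for linear bandits and linear RL. arXiv:2102.04132.
- Huang, Cheng (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. NeurIPS.
- Kwon, Efroni, Caramanis, Mannor (2021). RL for latent MDPs: regret guarantees and a lower bound. NeurIPS.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? COLT.
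- Lu, Zhao, Du, Huang (2022). Provable general function class representation learning in multitask bandits and MDPs. arXiv:2205.15701.
- Lu, Yue, Zhao, Du, Huang (2025). Towards understanding the benefit of multitask representation learning in decision process. arXiv:2503.00345.
- Maurer, Pontil, Romera-Paredes (2016). The benefit of multitask representation learning. JMLR.
- Modi, Chen, Krishnamurthy, Jiang, Agarwal (2024). Model-free representation learning and exploration in low-rank MDPs. arXiv:2102.07035.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML.
- Yang, Lei, Lee, Du (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.
- Zanette, Lazaric, Kochenderfer, Brunskill (2020). Learning near optimal policies with low inherent Bellman error. ICML.
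- Zanette, Dong, Lee, Brunskill (2021). Design of experiments for stochastic contextual linear bandits. NeurIPS.
- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.
- Zhdanov, Kalnishkan (2013). An identity for kernel ridge regression. Theoretical Computer Science.

## A Proofs

Throughout, $x\lesssim y$ means $x\le C(\log J)^Cy$ for an absolute constant $C$.

### A.1 Auxiliary bounds

Let $x_1,\dots,x_J\in\mathbb R^q$ have norm at most one, and let $G_j=\mu I+\sum_{i<j}x_ix_i^\top$ with $\mu>0$. The first two facts are from Abbasi-Yadkori et al. (2011).

**(F1)** $\sum_j\min\{1,\|x_j\|^2_{G_j^{-1}}\}\le2q\log(1+J/\mu)$.

**(F2)** Suppose that $x_i$ is predictable and $\zeta_i$ is a martingale difference, conditionally supported in an interval of length $2$. With probability at least $1-\delta$, for all $j$,
$$\Big\|\sum_{i<j}x_i\zeta_i\Big\|^2_{G_j^{-1}}\le2\log(1/\delta)+q\log(1+J/\mu).$$
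For arbitrary real $\zeta_i$, the left side is at most $\sum_{i<j}\zeta_i^2$. We use this for approximation errors, including those of nets.

**(F3)** Let $X_i\in[0,1]$ be adapted, with conditional means $m_i$. With probability at least $1-2\delta$, all partial sums satisfy
$$\sum X_i\le2\sum m_i+\log(1/\delta),\qquad\sum m_i\le2\sum X_i+2\log(1/\delta).$$
This is Ville's inequality for the supermartingales $\exp\sum(X_i-2m_i)$ and $\exp\sum(m_i/2-X_i)$.

**Lemma 5.** *Let $x_i,w_j\in\mathbb R^q$ satisfy $\|x_i\|\le1$, $\|w_j\|\le J$ and $a_{ij}=x_i^\top w_j\in[0,1]$ for $i,j\le J$. If $\sum_{i<j}a_{ij}\le L$ for all $j$, where $L\ge1$, then $\sum_ja_{jj}\lesssim qL$.*

*Proof.* Fix $\tau\in[1/J,1]$ and open $\lceil L/\tau\rceil$ bins. Take the indices with $a_{jj}>\tau$ in increasing order. Place each in a bin whose current members satisfy $\sum_ia_{ij}\le\tau$. Such a bin exists by averaging.

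Let $G=(\tau/J)^2I+\sum_ix_ix_i^\top$, with the sum over those members. Then $\|w_j\|_G^2\le2\tau^2$, so $\|x_j\|^2_{G^{-1}}>1/2$. By (F1), each bin receives $\lesssim q$ indices. Hence $\#\{j:a_{jj}>\tau\}\lesssim qL/\tau$. Integrate over $\tau$, noting that the range $\tau<1/J$ contributes at most one. ∎

### A.2 Sample complexity bounds

Put
$$b^\phi_{j,h}=\min\{1,\gamma u^\phi_{j,h}\},\qquad\omega^\phi_j=\max_h\sup_\pi\mathbb E_\pi b^\phi_{j,h}.$$
Suprema over policies include history-dependent ones.

**Proposition 6.** *There is $\varepsilon_J\lesssim H\sqrt{kDp/J}$ with the following property. Fix a successfully trained program and execute it on a task from $\mathcal D$. For every valid $\phi\in\Phi$:*

*(a) $\mathbb E[v^*-v^{\pi_j}]\le\varepsilon_J$ for a uniformly random odd $j\le J$;*

*(b) $\mathbb E\,\omega_j^\phi\le\varepsilon_J$ for a uniformly random even $j\le J$;*

*(c) $\mathbb E\max_h\sup_\pi\mathbb E_\pi|V^{(\phi,1)}_{j,h}-V^*_h|\le5H\varepsilon_J$ for a uniformly random even $j\le J$.*

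*Proof.* The program is fixed before the task is drawn, so no union bound over $\Phi$ is needed below.

**Step 1: the true features predict the side episodes.** Fix $h$. For $j\ge2$, write $c_{j,h}=(\chi_j,\sigma)$ and $V=V^{c_{j,h}}_{j,h+1}$. Let $z_j$ be the state-action pair of the side transition, and let
$$g_j=\mathcal T^\sigma V-F^{\phi^\star}_{j,h}[\sigma,V].$$
We claim that
$$\sum_{j\ge2}\mathbb E\,g_j(z_j)^2\lesssim D.\tag{1}$$
Let $x_j=\phi^\star(z_j)$, $G_j=I+\sum_{2\le i<j}x_ix_i^\top$ and $\ell_j=\|x_j\|^2_{G_j^{-1}}$.

Suppose first that $H\ge2$. The function $V$ belongs to the deterministic family
$$s\mapsto\Big[\max_a\chi_j(s,a)^\top w+\max_a\chi_j(s,a)^\top \Gamma\chi_j(s,a)\Big]_1,\qquad\|w\|\le2J/\lambda,\quad\|\Gamma\|\le2\gamma/\lambda .$$
This family has a $1/J$-net in the supremum norm of log-size $\lesssim k^2$. Apply (F2) to the net for each $j$. The ridge bias is at most $2\sqrt k$ in the $G_j$-norm. So, with probability at least $1-1/J$, all the ridge estimates have squared $G_j$-norm error $\lesssim k^2$.

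Clipping cannot increase the prediction error, and $|g_j|\le2$. Hence $g_j(z_j)^2\lesssim k^2\min\{1,\ell_j\}$ on this event, and (F1) gives (1).

Now suppose that $H=1$, so that $V=0$. In mode $0$ the error vanishes. In mode $1$, let $v_j$ be the ridge estimate for the rewards $r_j$. The ridge identity (Zhdanov and Kalnishkan, 2013) states that
$$\sum_j\frac{(r_j-v_j^\top x_j)^2}{1+\ell_j}=\min_v\Big\{\sum_j(r_j-v^\top x_j)^2+\|v\|^2\Big\}.$$
Split each clipped squared loss using the weights $1/(1+\ell_j)$ and $\ell_j/(1+\ell_j)$. With $\theta$ the true reward parameter, we get
$$\sum_j\big(r_j-[v_j^\top x_j]_2\big)^2\le\sum_j(r_j-\theta^\top x_j)^2+4k+4\sum_j\min\{1,\ell_j\}.$$
Taking expectations cancels the noise variances, and (F1) gives (1) with $D=k$.

**Step 2: valid candidates receive accurate imputations.** In the notation of Section 4.3, put
$$e_i=\mathcal T^\sigma V(y_i)-F(y_i),\qquad\mathrm{Err}_j(c,\psi)=\mathbb E\|e\|^2 .$$
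Given the task and everything the program reads, the $\hat e_i$ are independent with means $e_i$. The conditional mean of $U_{j,h}$ is therefore $e^\top\Pi e-\sum_i\Pi_{ii}e_i^2$. This gives
$$\mathbb E\,U_{j,h}(c,\psi)\le\mathrm{Err}_j(c,\psi)\quad\text{for all }c,\psi .$$
Call $c$ valid if its representation is valid. In that case $\Pi e=e$. Since $\operatorname{tr}\Pi\le k+1$ and $|e_i|\le2$,
$$\mathbb E\,U_{j,h}(c,\psi)\ge\mathrm{Err}_j(c,\psi)-4(k+1)\quad\text{for valid }c .$$
The max-min rule and the success of training now imply, for valid $c$,
$$\mathrm{Err}_j(c,\psi_{j,h}(c))\le\mathrm{Err}_j(c_{j,h},\phi^\star)+4k+6.\tag{2}$$

To bound the right side, let $\mu_i$ be the law of $(s_h,\alpha^{\chi_j}_{i,h}(s_h))$ under $\pi_i$. This is the law of $y^{\chi_j}_{i,h}$ given the task and the rounds before $i$. Given the task and the rounds before $j$, the function $g_j$ is fixed and $z_j$ has law $\frac1{j-1}\sum_{i<j}\mu_i$.

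Moreover, $g_j^2$ belongs to the family $([\phi^{\star\top}\theta]_2-[\phi^{\star\top}v]_2)^2$ with $\|\theta\|,\|v\|\le2J$. This family has a $1/J$-net of log-size $\lesssim k$. Applying (F3) to the net, with total failure probability $1/J$, gives
$$\mathrm{Err}_j(c_{j,h},\phi^\star)=\mathbb E\sum_{i<j}g_j(y^{\chi_j}_{i,h})^2\lesssim J\,\mathbb E\,g_j(z_j)^2+k.\tag{3}$$

For valid $c=(\phi,\sigma)$, write $\mathcal T^\sigma V^c_{j,h+1}=\phi^\top\theta$, and define
$$\Delta^c_{j,h}=\|\hat\theta^c_{j,h}-\theta\|^2_{\Lambda^\phi_{j,h}},\qquad\bar\Delta^c_j=\gamma^{-1}\sum_h\Delta^c_{j,h}.$$
We have $\Lambda^\phi_{j,h}(\theta-\hat\theta^c_{j,h})=\sum_{i<j}\phi(y_i)e_i+\lambda\theta$, so $\Delta^c_{j,h}\le2\|e\|^2+8k\lambda$. Combining (1)–(3),
$$\sum_j\mathbb E\,\bar\Delta_j^c\lesssim HJD/\gamma.\tag{4}$$

**Step 3: optimism.** We drop the indices $j$ and $c$. For valid $c$, Cauchy–Schwarz gives, for all $(s,a)$,
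$$|\phi(s,a)^\top\hat\theta_h-\mathcal T^\sigma V_{h+1}(s,a)|\le\sqrt{\Delta_hu_h(s)}\le\gamma u_h(s)+\Delta_h/\gamma.\tag{5}$$
Thus, for every $a$,
$$V_h(s)\ge\min\{1,\mathcal T^\sigma V_{h+1}(s,a)+\gamma u_h(s)\}-\Delta_h/\gamma .$$
In mode $0$, the minimum is at least both $\mathcal T^0V_{h+1}(s,a)$ and $b_h(s)$. Backward induction yields
$$V_h\ge V_h^*-\bar\Delta\quad(\sigma=1),\qquad\mathbb E_{s_1}V_1(s_1)\ge\omega^\phi_j-\bar\Delta\quad(\sigma=0).\tag{6}$$

For any candidate, valid or not, $V_h(s)-\mathcal T^\sigma V_{h+1}(s,\pi^c(s))\le\xi_h(s)+2b_h(s)$. Telescoping gives
$$V_h(s)-\sigma V^{\pi^c}_h(s)\le\mathbb E_{\pi^c}\Big[\sum_{h'\ge h}(\xi_{h'}+2b_{h'})(s_{h'})\,\Big|\,s_h=s\Big].\tag{7}$$

**Step 4: the selected candidate.** For a fixed $\chi\in\Phi$ and level $h$, (F1) gives $\sum_i\min\{1,u^\chi_{i,h}(s_{i,h})\}\lesssim k$. By (F3) and the monotonicity of $u$, with probability at least $1-J^{-4}$,
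$$\sum_{i<j}\mathbb E_{\pi_i}\min\{1,u^\chi_{j,h}\}\lesssim k\quad\text{for all }j.\tag{8}$$
For valid $c$, (5) and $|\xi_h|\le2$ give $\xi_h^2\le(4+\Delta_h)\min\{1,u_h\}$. Jensen's inequality and (8) then imply
$$\mathbb E\,R_j(c)\lesssim k\big(H+\gamma\,\mathbb E\bar\Delta^c_j\big).\tag{9}$$

For $h\ge2$, let $x_{i,h}$ be the mean of $\phi^\star(s_{h-1},a_{h-1})$ under $\pi_i$. Let $x_{i,1}=1\in\mathbb R$. These vectors have dimension at most $p$. For any $g:\mathcal S_h\to[-2,2]$, there is $w$ with $\|w\|\le8\sqrt k$ such that $\mathbb E_{\pi_i}g=x_{i,h}^\top w$ for all $i$. This is immediate for $h=1$. For $h\ge2$, apply validity to the positive and negative parts of $g/2$.

We use this factorization twice. First take $g=\min\{1,u^{\phi_j}_{j,h}\}$. Applying (8) to the at most $J$ main representations, and then Lemma 5, gives
$$\sum_j\mathbb E\,\mathbb E_{\pi_j}b^{\phi_j}_{j,h}\lesssim\gamma kp.\tag{10}$$

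Next take $g=\xi^{c_j}_{j,h}$. Let $G=I/J+\sum_{i<j}x_{i,h}x_{i,h}^\top$ and $t_{j,h}=\min\{1,\|x_{j,h}\|^2_{G^{-1}}\}$. Then $\|w\|_G^2\le64+R_{j,h}(c_j)$. Since also $g\le2$,
$$\mathbb E_{\pi_j}\xi^{c_j}_{j,h}\le\sqrt{t_{j,h}\,(64+R_{j,h}(c_j))}\le\frac{64+R_{j,h}(c_j)}{k\gamma}+k\gamma\,t_{j,h}.\tag{11}$$
By (F1), $\sum_jt_{j,h}\lesssim p$.

Now let $c=(\phi,\sigma_j)$ with $\phi$ valid. The choice of $c_j$ gives
$$\mathbb EV^c_{j,1}(s_1)\le\mathbb EV^{c_j}_{j,1}(s_1)+\frac{\mathbb ER_j(c)-\mathbb ER_j(c_j)+2}{k\gamma}.$$
Apply (7) and (11) to $c_j$. The terms $R_j(c_j)$ cancel, leaving
$$\mathbb E\big[V^c_{j,1}(s_1)-\sigma_jv^{\pi_j}\big]\le\frac{\mathbb ER_j(c)+66H}{k\gamma}+\sum_h\mathbb E\big[k\gamma\,t_{j,h}+2\mathbb E_{\pi_j}b^{\phi_j}_{j,h}\big].$$
The right sides are nonnegative. By (4), (9) and (10), their sum over $j$ is
$$\lesssim H(JD/\gamma+\gamma kp)=2H\sqrt{JkDp}.$$
Together with (4) and (6), the odd rounds give (a) and the even rounds give (b).

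For (c), take $c=(\phi,1)$. By (5) and $|\xi_h|\le2$, we have $\xi_h\le2b_h+\Delta_h/\gamma$. Apply (6) and (7) along the policy that follows $\pi$ to level $h$ and $\pi^c$ afterwards. This gives
$$\mathbb E_\pi|V^c_{j,h}-V_h^*|\le4H\omega^\phi_j+\bar\Delta^c_j .$$
Now use (b) and (4). ∎

**Proof of Theorem 1.** Choose $J=\tilde O(H^2kDp/\epsilon^2)$ so that $\varepsilon_J+2/J\le\epsilon$, and put $n=4HJ$. On the new task, execute the program and output $\pi_j$ for a uniformly random odd $j$. By Proposition 6(a) and the failure probability of training, the expected loss is at most $\varepsilon_J+1/J$. Finally, $kDp$ equals $k^5$ for $H\ge2$ and $k^2$ for $H=1$. ∎

**Proof of Corollary 2.** Let $\mathcal D$ be uniform on the list, suppose that $T\ge4BT_0$, and draw the training tasks without replacement. Given the earlier draws, each new draw is within total variation $T_0/T$ of $\mathcal D$. Every statistic therefore has conditional bias at most $1/2$. With a suitable constant in $T_0$, Azuma's inequality bounds the remaining error of all batch averages by $1/2$, with probability at least $1-1/J$.

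Execute the program on the unused tasks. Losses are nonnegative, so after successful training these tasks contribute at most $\varepsilon_J$ to the expected average. The training tasks contribute at most $T_0/T\le1/J$, and failure of training contributes at most $1/J$. ∎

### A.3 Transfer bound

Train a program for the class of pairs $[\phi,\chi]=(\phi,\chi)/\sqrt2$ with $\phi,\chi\in\Phi$. This class has $2k$ features and action dimension $d$, and every $[\phi,\phi^\star]$ is valid. Choose $J\ge nHk$ so that $\varepsilon_J\le(nH)^{-2}$. This is possible with $J=\tilde O(H^6k^5n^4)$. We condition on the success of training, and write $\mathcal T=\mathcal T^1$.

**The learner.** Given $\phi$, put $V_w(s)=[\max_a\phi(s,a)^\top w]_1$. At each level, let $\Sigma_h=\lambda I+\sum\phi\phi^\top$, with the sum over the past transitions. Let $\hat w_h(w)=\Sigma_h^{-1}\sum\phi\cdot(r+V_w(s'))$.

After observing $s_1$, ELEANOR chooses $w_1,\dots,w_H$, with $w_{H+1}=0$, to maximize $V_{w_1}(s_1)$ subject to
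$$\|w_h\|\le\lambda^{-1/2},\qquad\|w_h-\hat w_h(w_{h+1})\|_{\Sigma_h}\le\beta+5\quad\text{for all }h.$$
It takes all $w_h=0$ if this is infeasible, and then acts greedily. We call the functions $V_{w_{h+1}}$ chosen during a run its *targets*.

The radius $\beta\lesssim\sqrt k$ is chosen so that, with probability at least $1-1/J$,
$$\Big\|\sum\phi(s,a)\big(r+V(s')-\mathcal TV(s,a)\big)\Big\|_{\Sigma_h^{-1}}\le\beta\tag{12}$$
at all levels and episodes, for $V=V^*_{h+1}$ and for all $V_w$ with $\|w\|\le\lambda^{-1/2}$. This follows from (F2) and a net. It does not require $\phi$ to be valid.

**Misfit.** Fix an execution of the program, a level $h$ and a pair $(\phi,\chi)$. Let $y_i=y^{[\phi,\chi]}_{i,h}$ for $i\le J$. Let $X$ and $Y$ have rows $\phi(y_i)^\top$ and $\chi(y_i)^\top$, and put $N=\lambda(\lambda I+XX^\top)^{-1}$. Then $0\preceq N\preceq I$ and
$$g^\top Ng=\min_w\big\{\|g-Xw\|^2+\lambda\|w\|^2\big\}.$$
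For $\chi=\phi^\star$, define $\mathrm{mis}_h(\theta)=\theta^\top Y^\top NY\theta$, and let $w$ be the minimizer for $g=Y\theta$.

Suppose that $u^{[\phi,\phi^\star]}_{J+1,h}(s)\le1$. Cauchy–Schwarz in the norm $\Lambda^{[\phi,\phi^\star]}_{J+1,h}$ gives, for all $a$,
$$\big(\phi^\star(s,a)^\top\theta-\phi(s,a)^\top w\big)^2\le2\,\mathrm{mis}_h(\theta)+2\lambda\|\theta\|^2.\tag{13}$$
Also $\lambda\|w\|^2\le\mathrm{mis}_h(\theta)$.

A *generator* for level $h$ is a procedure that interacts with a task and returns a function $V^{\phi,\chi}:\mathcal S_{h+1}\to[0,1]$ for each pair. We write $\theta_V$ for the parameter of $\mathcal TV$ in the features $\phi^\star$.

**Lemma 7.** *Given at most $2J^2$ generators, $d^4J^{O(1)}\log(2|\Phi|)$ tasks suffice to find, with probability at least $1-J^{-2}$, a $\phi\in\Phi$ such that every generator satisfies*
$$\mathbb E\,\mathrm{mis}_h(\theta_V)\le5J^{-9/2},\qquad V=V^{\phi,\phi^\star}.$$
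*Here the misfit comes from an independent execution on the same task. Each training task runs one generator and two executions.*

*Proof.* Fix a generator and a pair, and let $V=V^{\phi,\chi}$. Let $g=(\mathcal TV(y_i))_i$, and let $\hat g$ be its estimate from the probes. Let $Z(\phi,\chi)$ be the inner product of the vectors $Y^\top N\hat g$ from two independent executions. Then $|Z|\le4d^2J^2$, and
$$\mathbb EZ=\mathbb E\|\nu\|^2,\qquad\text{where }\nu=\mathbb E[Y^\top Ng\mid\text{task},V].$$

If $\phi=\phi^\star$, then $g=X\theta_V$. Hence $\|Y^\top Ng\|^2\le J\,g^\top Ng\le4kJ\lambda$, and $\mathbb EZ(\phi^\star,\chi)\le4J^2\lambda$ for every $\chi$.

If $\chi=\phi^\star$, then $g=Y\theta_V$. Hence $\mathbb E\,\mathrm{mis}_h(\theta_V)=\mathbb E[\theta_V^\top\nu]\le2\sqrt{k\,\mathbb EZ}$.

By Hoeffding's inequality, the stated number of tasks estimates every $\mathbb EZ$ within $J^2\lambda$. Choose $\phi$ to minimize the largest estimate over $\chi$ and over the generators. Then $\mathbb EZ(\phi,\phi^\star)\le6J^2\lambda$ for every generator. The claim follows from $k\le J$ and $\lambda=J^{-12}$. ∎

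**Proof of Theorem 3.** Let $M=nHk$. For $m=1,\dots,M$, obtain $\phi^{(m)}$ from Lemma 7 with the following generators.

- For each $h$: execute the program, draw a uniformly random even $j$, and return $\tilde V_{h+1}=V^{([\phi,\chi],1)}_{j,h+1}$.
- For each $m'<m$, $i\le n$ and $h$: run ELEANOR with $\phi^{(m')}$, and return its target for episode $i$ and level $h$.

There are at most $H+MnH\le2J^2$ generators, and each training task uses at most $6HJ$ episodes. Output $\hat\phi=\phi^{(m)}$ for a uniformly random $m$. All the training steps succeed with probability at least $1-2/J$. Failure adds at most $2$ to the expected regret, so we condition on success.

For the analysis, draw a task and run the following on it independently:

- ELEANOR with each of $\phi^{(1)},\dots,\phi^{(M)}$;
- one execution, defining $\tilde V$ for the pair $(\hat\phi,\phi^\star)$;
- one execution, defining the misfit and $u_{J+1,h}$ for this pair.

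Run $m$ has the law of the deployed learner.

*All relevant targets are fitted.* Let $C_{m,h}=\lambda I+\sum\theta_V\theta_V^\top$, with the sum over the level-$h$ targets of the runs $m'<m$. If a target of run $m$ has $\|\theta_V\|_{C_{m,h}^{-1}}>1$, then $\det C_{m+1,h}\ge2\det C_{m,h}$. This happens for $\lesssim kH$ values of $m$, and hence with probability $\lesssim1/n$.

Otherwise every level-$h$ target of run $m$ satisfies $\theta_V\theta_V^\top\preceq C_{m,h}$. Therefore
$$\mathrm{mis}_h(\theta_V)\le\operatorname{tr}(C_{m,h}Y^\top NY)\le\lambda J+\sum_{\text{earlier targets }V'}\mathrm{mis}_h(\theta_{V'}).$$
By Lemma 7 and Markov's inequality, with probability at least $1-1/J$ the misfits of all the generators of stage $m$ sum to at most $10J^{-3/2}$. Then every target of run $m$, and every $\tilde V_{h+1}$, has misfit at most $11J^{-3/2}$.

By (13) and $J\ge\max\{n,1000\}$, each such $V$ has a vector $w(V)$ with $\|w(V)\|\le\lambda^{-1/2}$ and
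$$|\mathcal TV(s,a)-\hat\phi(s,a)^\top w(V)|\le n^{-1/2}\quad\text{whenever }u_{J+1,h}(s)\le1.\tag{14}$$

*The run visits only good states.* Call $s\in\mathcal S_h$, $h\le H$, *good* if
$$u_{J+1,h}(s)\le1\qquad\text{and}\qquad\max_a\mathcal T^0|\tilde V_{h+1}-V^*_{h+1}|(s,a)\le n^{-1/2}.$$
If the first condition fails, then $b_{j,h}(s)=1$ for all $j\le J$. So Proposition 6(b), (c) and Markov's inequality give
$$\mathbb E\sup_\pi\mathbb P_\pi(s_h\text{ is not good})\le\varepsilon_J+5H\sqrt n\,\varepsilon_J .$$
Given the task and $m$, run $m$ is independent of the set of good states. It therefore leaves this set with probability at most $6n^{3/2}H^2\varepsilon_J\le6/\sqrt n$.

Let $\mathcal E$ be the event that (12) and (14) hold and that the run visits only good states. Its complement has probability $\lesssim n^{-1/2}$.

*Optimism.* Work on $\mathcal E$, and put $w_h^*=w(\tilde V_{h+1})$. At good states, $|\hat\phi^\top w_h^*-Q_h^*|\le2/\sqrt n$ for all actions, and so $|V_{w_h^*}-V_h^*|\le2/\sqrt n$.

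Hence each residual $r+V_{w^*_{h+1}}(s')-\hat\phi^\top w_h^*$ is within $4/\sqrt n$ of the noise term for $V^*_{h+1}$ in (12). The ridge bias is at most one, so $\|w_h^*-\hat w_h(w^*_{h+1})\|_{\Sigma_h}\le\beta+5$. Thus $w^*$ is feasible in every episode, and
$$V_{w_1}(s_1)\ge V_1^*(s_1)-2/\sqrt n .$$

*Bellman residuals.* The same argument, using (14), shows that $\bar w=w(V_{w_{h+1}})$ satisfies $\|\bar w-\hat w_h(w_{h+1})\|_{\Sigma_h}\le\beta+2$. So at each pair visited on $\mathcal E$,
$$V_{w_h}(s_h)-\mathcal TV_{w_{h+1}}(s_h,a_h)\le(2\beta+7)\min\{1,\|\hat\phi(s_h,a_h)\|_{\Sigma_h^{-1}}\}+n^{-1/2}.$$
By (F1) and Cauchy–Schwarz, these residuals sum to $\lesssim Hk\sqrt n$ over all levels and episodes. Outside $\mathcal E$, their sum is at most $nH$.

By telescoping, the expected sum of the residuals equals the expected sum over episodes of $V_{w_1}(s_1)$ minus the return. Adding the optimism bound, the expected regret is
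$$\lesssim Hk\sqrt n+nH\,\mathbb P(\mathcal E^c)\lesssim Hk\sqrt n.\qquad∎$$

### A.4 Lower bound

**Proof of Theorem 4.** The state $x$ is uniform on $\{0,1\}^k$. For $g:\{0,1\}^k\to\{1,\dots,A\}$, let
$$\phi_g(x,a)=\mathbf 1\{a=g(x)\}\,(1,x).$$
Any normalization of these features can be absorbed into $\rho$. The heads are the vectors $(1,w)$ with $w\in\{0,1\}^k$. Put $\rho(0)=1/2$ and $\rho(i)=(i-1)\bmod2$ for integers $i\ge1$, and interpolate linearly. Rewards are Bernoulli.

Thus the action $g(x)$ returns the parity $w^\top x\bmod2$, and every other action returns a fair coin. The optimal value is $3/4$ unless $w=0$. The same means result from the linear input block $(x,a)\mapsto(x,a,w^\top x)$ followed by a shared block depending only on $g$. This justifies the remark in Section 3.4.

*The class.* Let $n=Ak/4$. Say that a sequence $(x_i,a_i)_{i\le n}$ *exposes* $g$ if the vectors $x_i$ with $a_i=g(x_i)$ are linearly dependent over $\mathbb F_2$.

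Let $\mathbf g$ be a uniformly random function, and draw a list $\mathcal G$ of $2^{5k}$ independent copies of it. Consider the $(2^kA)^n$ events that a given sequence exposes $g$, and the $2^kA$ events $g(x)=a$. By Hoeffding's inequality, the frequency in $\mathcal G$ of any one event exceeds its probability under $\mathbf g$ by more than $2^{-k}$ with probability at most $\exp(-2^{3k+1})$. For large $k$, a union bound shows that some list has no such excess. Fix this list and put $\Phi=\{\phi_g:g\in\mathcal G\}$, with the prior uniform on the list.

*Parts 1 and 2.* If $g$ is known, play $g(x)$ and solve the resulting linear system. The probability that $m$ uniform vectors fail to span $\mathbb F_2^k$ is at most $2^{k-m}$, which proves part 1.

If $g$ is unknown, play uniformly at random. Then maximize the importance-weighted reward over one optimal policy for each of the at most $2^{6k}$ pairs $(g,w)$. After $m$ episodes, Bernstein's inequality bounds the expected loss by $O(\sqrt{Ak/m}+Ak/m)$, which proves part 2.

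*Part 3.* We may assume that the algorithm uses exactly $n$ episodes in each task, in any adaptive order. Let $P_0$ be the law of its transcript when all rewards are fair coins. Under $P_0$, the transcript is independent of $g$, and the states of each task are independent and uniform.

A minimal dependent set of vectors sums to zero. Its vectors are distinct unless it consists of two equal vectors. So a fixed sequence exposes $\mathbf g$ with probability at most
$$\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}A^{-|I|}\,\mathbf 1\Big\{\sum_{i\in I}x_i=0\Big\}+\frac1A\sum_{i<i'}\mathbf 1\{x_i=x_{i'}\}.$$
This bound does not involve the actions, and each indicator has mean $2^{-k}$. Under $P_0$, with $g$ uniform on $\mathcal G$, a given task therefore exposes $g$ with probability at most
$$2^{-k}\big((1+1/A)^n+n^2/A+1\big)\le2^{-k}\big(e^{k/4}+k^22^{k/4}+1\big)\le2^{-0.6k}$$
for large $k$. The probability that some task exposes $g$ is at most $2^{-0.1k}$.

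Now fix $g$ and a transcript in which no task exposes it. Parities of a uniform $w_t$ on linearly independent vectors are independent fair bits. After averaging over the heads, this transcript therefore has the same probability as under $P_0$. Hence the true joint law of $g$ and the transcript is within total variation $2^{-0.1k}$ of the product of the prior and $P_0$.

Every policy satisfies $v_t^\pi\le\frac12+\frac12\mathbb P(\pi(x)=g(x))$. Under the product law, the output $\hat\pi_t$ agrees with $g$ with probability at most $1/A+2^{-k}$. Consequently
$$\mathbb E\big[v_t^*-v_t^{\hat\pi_t}\big]\ge\frac34-2^{-k}-\frac12-\frac12\Big(\frac18+2^{-k}+2^{-0.1k}\Big)\ge\frac18$$
for all sufficiently large $k$. ∎
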